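\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\proof}{\noindent{\em Proof.\ \ }}
\newcommand{\qed}{\hfill\mbox{$\Box$}\medskip}
\newcommand{\roots}{\mbox{\sc Roots}}
\newcommand{\range}{\mbox{\sc Range}}
\newcommand{\disjoint}{\mbox{\sc Disjoint}}

\begin{document}

\title{Rings and Hosts:\\ Two Structural Criteria\\ for Propagating the \roots\ Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hybrid consistency is NP-hard to enforce on the \roots\ constraint. Bessiere, Hebrard, Hnich, Kiziltan and Walsh gave a linear time decomposition and four conditions under which it achieves hybrid consistency. We give a necessary and sufficient condition. For fixed domains, the decomposition achieves hybrid consistency for all bounds on the two set variables iff the domains contain no \emph{ring}, a kind of odd cycle known from hypergraph colouring. A version of this result that takes the bounds into account implies the four earlier cases and the earlier theorem on bound consistency. We then go beyond the decomposition. Suppose that every domain is connected in a given graph on the values, drawn from a fixed minor-closed class. We prove that hybrid consistency can be enforced in polynomial time if the class excludes some $K_{2,t}$ and some friendship graph, and that it is NP-hard otherwise.
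\end{abstract}

\section{Introduction}

Constraint toolkits owe much of their strength to global constraints. Writing a propagator for each of them is costly, so it pays to express many of them with a few primitives. Bessiere, Hebrard, Hnich, Kiziltan and Walsh \cite{source} proposed two such primitives for counting and occurrence constraints, \range\ and \roots. They gave a complete polynomial propagator for the first. This paper is about the second, for which they proved that hybrid consistency (HC) is NP-hard to enforce.

Their propagator for \roots\ is a decomposition into implications which runs in linear time. Their central result on it is that it achieves HC under any of four conditions, such as the target set being ground \cite[Theorem 5]{source}. A separate proof shows that bound consistency (BC) on the decomposition always gives BC on \roots\ \cite[Theorem 6]{source}. With Quimper, they also gave algorithms that are exponential only in the number of undecided values, or only in parameters measuring how far the domains are from intervals \cite{param}. These are the strongest results we know of for this constraint. They leave open how far the decomposition reaches, and what remains tractable where it falls short.

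In this paper, we first show that a single pattern in the domains, which we call a ring, accounts for every loss of pruning. If no ring is active under the current bounds, the decomposition achieves HC. If some ring is active, we can relax one set variable and tighten the other so that it does not (Theorem~\ref{thm:main}). Both theorems of \cite{source} follow. So do further cases, such as domains that are subtrees of a tree of values, with no assumption on the set variables. Rings are NP-complete to detect, but the propagator need not detect them. We also obtain an algorithm for HC that is exponential only in the number of values at which an active ring closes.

We then consider domains that are connected in a given graph on the values, which we call a host. Intervals correspond to a path. We classify all minor-closed classes of hosts (Theorem~\ref{thm:hosts}). On classes of forests, and only on those, the decomposition always achieves HC. If the class excludes some $K_{2,t}$ and some friendship graph, a new algorithm enforces HC in polynomial time. For every other class the problem is NP-hard. Known methods based on mim-width cover cycles and trees with a bounded number of leaves \cite{convex,stv}. That width is already unbounded when the host is a star \cite{convex}.

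Section~\ref{sec:back} fixes the notation and Section~\ref{sec:rings} introduces rings. Section~\ref{sec:decomp} analyses the decomposition. Section~\ref{sec:beyond} contains the stronger algorithms and the classification of hosts. Section~\ref{sec:disjoint} transfers the results to the \disjoint\ constraint, and Section~\ref{sec:concl} concludes.

\section{Formal background}
\label{sec:back}

Let $X_1,\ldots,X_n$ be integer variables and let $S,T$ be set variables. Then
$$\roots([X_1,\ldots,X_n],S,T)\quad\mbox{iff}\quad S=\{i\mid X_i\in T\}.$$
A \emph{state} gives a non-empty finite domain $D_i$ for each $X_i$, and bounds $lb(S)\subseteq ub(S)\subseteq[1..n]$ and $lb(T)\subseteq ub(T)$. We write $d$ for the largest of $|ub(T)|$ and the $|D_i|$, and assume that the values are numbered so that they can index arrays. A \emph{solution} is an assignment within these domains and bounds that satisfies the constraint. A constraint is HC iff each value of each integer variable occurs in a solution, and each element of the upper bound of a set variable that is outside its lower bound belongs to the set in one solution and not in another. For BC, each $D_i$ is replaced by the interval it spans, and only its two end values need to occur in solutions.

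It is convenient to speak of colours. A value is \emph{black} if it is in $lb(T)$, \emph{white} if it is outside $ub(T)$, and \emph{free} otherwise. An index $i$ is black, white or free in the same way with respect to $S$. Thus \roots\ requires $i$ and the value of $X_i$ to end up with the same colour. A coloured index is \emph{satisfied} if its domain has a value of its own colour, and \emph{active} otherwise. A state is \emph{stable} if the domain of every active index has at least two free values.

A \emph{completion} is a colouring of the free values that makes every coloured index satisfied. Each solution gives a completion. Conversely, a completion extends to solutions, and the $X_i$ can be chosen independently of each other. If $i$ is coloured, $X_i$ takes any value of that colour in $D_i$. If $i$ is free, $X_i$ takes any value in $D_i$ and $i$ inherits its colour.

The decomposition of \cite{source} consists of $i\in S\rightarrow X_i\in T$ and $X_i\in T\rightarrow i\in S$ for all $i$. Enforcing HC on these constraints amounts to applying the following rules as long as possible.
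\begin{description}
\item[R1.] If $i$ is coloured, delete from $D_i$ the values of the opposite colour. Fail if $D_i$ becomes empty.
\item[R2.] If $i$ is coloured and $D_i=\{v\}$ with $v$ free, give $v$ the colour of $i$.
\item[R3.] If $i$ is free and all values in $D_i$ are coloured alike, give $i$ their colour.
\end{description}
The rules preserve the set of solutions and can be run in $O(nd)$ time \cite[Theorem 7]{source}. If they do not fail on a state $\sigma$, we call the result the \emph{closure} $\sigma^*$. The decomposition is \emph{exact} on $\sigma$ if it achieves HC on \roots, that is, if the rules fail or \roots\ is HC in $\sigma^*$.

\begin{lemma}\label{lem:closure}
A closure $\sigma^*$ is stable. \roots\ is HC in $\sigma^*$ iff $\sigma^*$ has a completion and each of its free values is black in one completion and white in another.
\end{lemma}
\proof The domain of an active index has only free values by R1, and at least two of them by R2. So $\sigma^*$ is stable.

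The condition on completions is clearly necessary. Suppose it holds. If $i$ is coloured and $v\in D_i$, then by R1 some completion gives $v$ the colour of $i$. Hence $X_i=v$ occurs in a solution. If $i$ is free, any completion supports all values in $D_i$. Moreover, by R3, for either colour $D_i$ contains a value that is free or has that colour. Hence $i$ takes both colours in solutions. \qed

It follows that HC can be enforced with at most $2d+1$ tests for the existence of a completion. We test the given state, and each state obtained by colouring one free value. We then colour the values for which only one colour is possible, and take the closure. All the tests use the original domains.

Graphs are finite and simple. A set of vertices is \emph{connected} if it is non-empty and induces a connected subgraph. A \emph{host} of a state is a graph on the values in which every $D_i$ is connected. A \emph{minor} of a graph is obtained by deleting vertices or edges and contracting edges. The \emph{friendship graph} $F_t$ consists of $t$ triangles that share one vertex and are otherwise disjoint. The graph $K_{2,t}$ is complete bipartite with sides of sizes $2$ and $t$.

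\section{A forbidden pattern: rings}
\label{sec:rings}

\begin{definition}
A \emph{ring} is a sequence $v_0,i_1,v_1,\ldots,i_k,v_k$, where $k\geq3$ is odd, $i_1,\ldots,i_k$ are distinct indices, $v_1,\ldots,v_k$ are distinct values and $v_0=v_k$, such that, with $W=\{v_1,\ldots,v_k\}$:
\begin{enumerate}
\item[(a)] $D_{i_j}\cap W=\{v_{j-1},v_j\}$ for all $j$;
\item[(b)] $D_{i_j}\cap D_{i_l}\subseteq W$ whenever $j$ is odd and $l$ is even.
\end{enumerate}
The value $v_0$ is its \emph{apex}. The ring is \emph{active} if the values in $W$ are free, the indices $i_1,\ldots,i_k$ are active, and their colours alternate in this order.
\end{definition}

Being a ring depends only on the domains, whereas being active also depends on the bounds. From (a) and (b) we have
\begin{equation}\label{eq:one}
D_{i_j}\cap D_{i_{j+1}}=\{v_j\}\qquad(1\leq j<k).
\end{equation}
The first and last domains may share several values.

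To illustrate, take the example in \cite[Theorem 4]{source}, where $D_1=\{1,2\}$, $D_2=\{3,4\}$, $D_3=\{1,3\}$, $D_4=\{2,3\}$, $S=\{3,4\}$ and all values are free. The indices $3,1,4$ form an active ring through the values $3,1,2,3$. If value 3 were white, then value 1 would be black, value 2 white, and value 3 black. So the apex must be black, which the rules do not detect.

This pattern comes from hypergraph colouring. Suppose that $D_{i_j}$ and $D_{i_l}$ share a value $w\notin W$, where $j<l$ and $(j,l)\neq(1,k)$. If $l-j$ is as small as possible, then $w,i_j,v_j,\ldots,i_l,w$ is a shorter ring. A shortest ring is therefore an odd cycle satisfying (\ref{eq:one}) in which only cyclically consecutive domains meet. Sterboul conjectured that hypergraphs without such cycles are 2-colourable. D\'efossez \cite{defossez} proved this, strengthening a theorem of Fournier and Las Vergnas \cite{flv}. In our terms, his theorem provides a completion when there is no ring, all values are free, and every domain has at least two values and occurs once with each colour. We need more, since indices and values may be coloured arbitrarily and every value requires a support.

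\begin{lemma}\label{lem:inherit}
Every ring that is active in $\sigma^*$, or in a state obtained from $\sigma$ by colouring free values and making indices free, is an active ring of $\sigma$.
\end{lemma}
\proof The second case is immediate. For the first, note that an index coloured by R3 is satisfied, and that a satisfied index stays so. Hence an index $i$ that is active in $\sigma^*$ is active in $\sigma$, with the same colour. The values deleted from $D_i$ have the opposite colour in $\sigma^*$. They are thus outside $W$, which gives (a) in $\sigma$. It also follows that no value in the original domain of $i$ has the colour of $i$ in $\sigma^*$. So a value common to the original domains of two ring indices of opposite colours is free in $\sigma^*$. It was deleted from neither domain, and thus lies in $W$. This gives (b). \qed

\section{Propagating \roots\ with the decomposition}
\label{sec:decomp}

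We first show that a greedy search for a support can only be stopped by a ring. We then derive the characterisation and its special cases.

\subsection{Building supports}

The next proof follows a chain of forced colours until two of them fall in the same active domain. The idea is related to an observation of Pipatsrisawat and Darwiche \cite{pd}, that resolution needs a merge step to derive a clause which strengthens unit propagation.

\begin{lemma}\label{lem:greedy}
Given a stable state, a free value $r$ and a colour, we can find in $O(nd)$ time either a completion in which $r$ has that colour or an active ring.
\end{lemma}
\proof Let $E_i$ be the set of values in $D_i$ that are free in the given state $\sigma$. We colour $r$ and grow a tree with root $r$, whose vertices are the values we have coloured. We maintain the following invariant. Each edge joins a parent $u$ to a child $w$ of the opposite colour, and is labelled with an index $i$ that is active in $\sigma$, has the colour of $w$, and has $E_i=\{u,w\}$.

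If the current state is not stable, take an index $h$ that is still active and has at most one free value. We have $|E_h|\geq2$ since $\sigma$ is stable. So the tree contains at least one value of $E_h$, and all such values have the colour opposite to $h$.

Suppose it contains exactly one, $u$. Then $E_h=\{u,w\}$ with $w$ still free. We give $w$ the colour of $h$ and attach it to $u$ by an edge labelled $h$. The invariant is preserved.

Suppose it contains at least two. Choose distinct $a,b\in E_h$ in the tree such that the path between them has no inner vertex in $E_h$. This path has even length because $a$ and $b$ have the same colour. Let $W$ be its vertex set and $c$ its vertex nearest to the root. Go down the tree from $c$ to $a$, then through $h$ to $b$, then up to $c$. One of the two tree segments may be empty. We meet an odd number of indices, at least three. They are distinct, since labels determine their edges and are satisfied, whereas $h$ is not. The labels on each non-empty segment alternate in colour, and the one next to $h$ has the colour of $a$ and $b$. So the colours alternate along the whole sequence.

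Condition (a) holds for the labels by the invariant, and for $h$ by the choice of $a$ and $b$. For (b), consider a value shared by the domains of two of these indices with opposite colours. It is free in $\sigma$, because both indices are active in $\sigma$. One of the two is a label, so the value is an end of its edge and lies in $W$. We have found a ring that is active in $\sigma$, and we stop.

If we never stop in this way, we reach a stable state with fewer free values. We then start a new tree from any free value, with any colour. A ring found later is active in $\sigma$ by Lemma~\ref{lem:inherit}. A stable state without free values has no active index, so it gives a completion.

\emph{Complexity.} We keep a list of occurrences for each value and a count of free values for each active index. Each value is coloured once. Each index plays the role of $h$ at most once. Extracting a ring takes one traversal of the tree. \qed

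\subsection{Hybrid consistency}

Call $\tau$ a \emph{variant} of $\sigma$ if it has the same domains, the same or looser bounds on $S$, and the same or tighter bounds on $T$. That is, some indices are made free and some free values are coloured. Every state is a variant of itself.

\begin{theorem}\label{thm:main}
The decomposition is exact on every variant of a state $\sigma$ iff $\sigma$ has no active ring. In particular, HC on \roots\ is enforced in $O(nd)$ time on every state without an active ring.
\end{theorem}
\proof ($\Leftarrow$) Let $\tau$ be a variant on which the rules do not fail. Its closure is stable by Lemma~\ref{lem:closure}, and has no active ring by Lemma~\ref{lem:inherit}. If the closure has no free value, stability says that all coloured indices are satisfied. Otherwise Lemma~\ref{lem:greedy} gives a completion for each free value and each colour. In both cases \roots\ is HC by Lemma~\ref{lem:closure}.

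($\Rightarrow$) Take an active ring. By symmetry, assume that $i_1$ is black. Make all indices outside the ring free. For each $j$, give the free values of $D_{i_j}\setminus W$ the colour opposite to $i_j$. By (b), no value receives both colours. Since $i_j$ was active, all of $D_{i_j}\setminus W$ now has the colour opposite to $i_j$.

On this variant, R1 reduces each $D_{i_j}$ to $\{v_{j-1},v_j\}$. Rule R3 may colour other indices, but R1 and R2 have no effect on those. So the rules do not fail, and they leave $v_0$ free. In a completion with $v_0$ white, $v_1$ must be black, $v_2$ white, and so on. As $k$ is odd, $v_k=v_0$ must be black, a contradiction. Hence \roots\ is not HC in the closure. \qed

The converse direction is a statement about variants. The decomposition may be exact on a particular state with an active ring, for instance when each domain of the ring has further free values of its own. When only the domains are fixed, the condition is simpler.

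\begin{corollary}\label{cor:domains}
Given $D_1,\ldots,D_n$, the decomposition is exact for all bounds on $S$ and $T$ iff the domains contain no ring.
\end{corollary}
\proof Any ring becomes active if we make all values free and colour its indices alternately. Now apply Theorem~\ref{thm:main}. \qed

A singleton domain lies on no ring, so instantiating an $X_i$ preserves this condition. Removing arbitrary values from the domains need not preserve it. We can also say when the decomposition stays exact whatever is removed.

\begin{corollary}
Let $\sigma$ be a state equal to its closure. The following are equivalent.
\begin{enumerate}
\item The decomposition is exact on every state obtained from $\sigma$ by shrinking domains and tightening bounds.
\item There is no sequence $v_0,i_1,\ldots,i_k,v_k=v_0$ of $k$ distinct free values and $k$ distinct indices, with $k\geq3$ odd and $v_{j-1},v_j\in D_{i_j}$ for all $j$, whose free indices can be coloured so that the colours of $i_1,\ldots,i_k$ alternate.
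\end{enumerate}
\end{corollary}
\proof An active ring of a restricted state is such a sequence in $\sigma$, so 2 implies 1. Conversely, given such a sequence, colour its indices alternately and shrink each $D_{i_j}$ to $\{v_{j-1},v_j\}$. No rule applies. Yet $v_0$ can take only one colour, as in the proof of Theorem~\ref{thm:main}. \qed

\subsection{Some special cases}

The four conditions in \cite[Theorem 5]{source} are: (C1) $D_i\subseteq lb(T)$ for all $i\in lb(S)$; (C2) $D_i\cap ub(T)=\emptyset$ for all $i\notin ub(S)$; (C3) all $X_i$ are ground; (C4) $T$ is ground. They rule out, respectively, an active black index, an active white index, a domain with two values, and a free value. An active ring needs all four of these, so that theorem follows from Theorem~\ref{thm:main}.

Each of C1--C4 passes from a state to its variants. By Theorem~\ref{thm:main}, \emph{every} sufficient condition with this property implies the absence of active rings, so ours is the weakest possible one.

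Here are three cases that put no restriction on $S$ or $T$. The domains are \emph{balanced} if their incidence matrix has no square submatrix of odd order with exactly two ones in each row and column.

\begin{theorem}\label{thm:cases}
The decomposition is exact for all bounds on $S$ and $T$ if (1) some forest is a host, or (2) no two domains share exactly one value, or (3) the domains are balanced.
\end{theorem}
\proof Suppose there is a ring. (1) Join $v_{j-1}$ to $v_j$ by a path of the host inside $D_{i_j}$, for each $j$. These paths form a closed walk. Let $v_1w$ be the first edge of the path inside $D_{i_2}$. The only other domain of the ring that contains $v_1$ is $D_{i_1}$, and $w\notin D_{i_1}$ by (\ref{eq:one}). So the closed walk uses this edge exactly once, which is impossible in a forest. (2) This contradicts (\ref{eq:one}). (3) By (a), the indices and values of the ring give a forbidden submatrix. \qed

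The propagator does not need to know the forest in case (1). Case (3) can also be obtained from Lemma~\ref{lem:closure} and the work of Conforti and Cornu\'ejols on balanced sets of clauses \cite{cc}.

\subsection{Bound consistency}

The result on BC \cite[Theorem 6]{source} is the case of a path. Suppose the decomposition is BC, and replace each domain by the interval it spans. Rule R1 then deletes only inner values, and only for coloured indices. Such deletions enable neither R2 nor R3. So the closure keeps the end values of all domains and the bounds of $S$ and $T$. By Theorem~\ref{thm:cases}(1), \roots\ is HC in this closure. It is therefore BC in the original state.

\subsection{Recognising rings}

Deciding whether unit propagation is complete for a CNF formula is coNP-complete \cite{babka}. The corresponding question for the decomposition is just as hard.

\begin{theorem}
Deciding whether given domains contain a ring is NP-complete. Hence deciding whether the decomposition is exact for all bounds on $S$ and $T$ is coNP-complete.
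\end{theorem}
\proof A ring can be checked in polynomial time. We reduce from \textsc{3Sat}, with clauses $c_1,\ldots,c_m$. The indices are arranged in $2m+1$ layers. Layers $2p-1$ and $2p$ each have one index for every literal of $c_p$. The last layer has a single index. The domains start as $\{z,z',u_1\}$ in layer 1, as $\{u_{j-1},u_j\}$ in layer $j$ for $2\leq j\leq2m$, and as $\{u_{2m},z,z'\}$ in the last layer. An index of an odd layer \emph{clashes} with an index of an even layer if they stand for complementary literals, or for different literals of the same clause. For each clashing pair we create two new values and add both to both domains.

Given a model, pick a true literal in each clause. The corresponding indices and the last index do not clash. They form a ring through $z,u_1,\ldots,u_{2m},z$.

Conversely, take a ring. Two domains share exactly one value only if they lie in adjacent layers $l,l+1$ and that value is $u_l$. By (\ref{eq:one}), and since the $v_j$ are distinct, $i_1,\ldots,i_k$ pass through successive layers in one direction. The layers of $i_1$ and $i_k$ are thus different and of equal parity. Their domains share $v_0$, so they are the first and last layers, and $v_0\in\{z,z'\}$. The ring therefore has one index in each layer, and by (b) no two of them clash. So it selects one literal in each clause, and no two of these are complementary. \qed

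\section{Propagating \roots\ beyond the decomposition}
\label{sec:beyond}

We now turn to states with active rings. Section~\ref{sec:fpt} deals with rings that are met by a few values. Section~\ref{sec:hosts} allows any number of rings, but restricts the host.

\subsection{Branching on rings}
\label{sec:fpt}

HC can be enforced in $O(2^f nd)$ time, where $f$ is the number of free values, by trying all their colourings \cite{param}. It is enough to branch on values that break the active rings.

\begin{theorem}\label{thm:fpt}
(1) Given a set $A$ of free values that contains one of the values $v_j$ of every active ring, HC on \roots\ can be enforced in $O(2^{|A|}nd)$ time.
(2) If $a$ values are apexes of active rings, HC can be enforced in $O(2^a nd^2)$ time, without knowing these values or $a$.
\end{theorem}
\proof (1) No colouring of $A$ leaves an active ring. For each colouring, the rules thus find exactly the supported values and colours, by Theorem~\ref{thm:main}. We take their union.

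(2) It suffices to test for a completion in $O(2^a nd)$ time, since colouring a value does not increase $a$. Compute the closure. Answer no if the rules fail, and yes if no free value remains. Otherwise apply Lemma~\ref{lem:greedy}. If it returns a completion, answer yes. If it returns a ring, try both colours for the apex recursively. By Lemma~\ref{lem:inherit}, the values chosen along a branch are distinct apexes of rings active in the original state. So the depth is at most $a$, and each node costs $O(nd)$. \qed

\subsection{Domains that are connected in a graph}
\label{sec:hosts}

\subsubsection{Two intractable families}

We adapt the reduction in \cite[Theorem 3]{source} by adding one or two coloured values.

\begin{lemma}\label{lem:hard}
Deciding whether a completion exists is NP-hard for states with $S$ ground and a given host of the form $F_t$. The same holds for hosts of the form $K_{2,t}$.
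\end{lemma}
\proof Take a 3CNF on $t$ variables. The $2t$ literals are free values, and $c$ is a white value. Each variable $x$ gives a white index with domain $\{x,\bar x\}$. Each clause gives a black index whose domain consists of its literals and $c$. A completion is a set of black literals that meets every clause and contains no complementary pair. So one exists iff the formula is satisfiable. The triangles $\{c,x,\bar x\}$ form a host $F_t$.

Now add one black value $c'$ to the domains of all white indices. The completions are unchanged. Joining $c$ and $c'$ to all literals gives a host $K_{2,2t}$. \qed

We show that these are the only obstacles. Fix $t\geq3$ and let $q=2t^3$. Until the end of the proof of Lemma~\ref{lem:dp}, we are given a state and a host $G$ with neither $K_{2,t}$ nor $F_t$ as a minor. We want to decide whether a completion exists.

\subsubsection{Simplifying the host}

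Free indices play no part in a completion, so we discard them. We then repeat the following steps, giving priority to the first.
\begin{enumerate}
\item Suppose $D_i=\{v\}$. If $v$ has the colour opposite to $i$, there is no completion. Otherwise give $v$ the colour of $i$ and discard $i$.
\item Suppose $x$ has degree at most one in $G$. If $x$ is free, discard all indices whose domain contains $x$. If $x$ is coloured, discard the indices it satisfies and remove it from the other domains. In both cases delete $x$ from $G$.
\end{enumerate}
These steps preserve the existence of a completion. The only case that needs an argument is that of a free $x$ lying in some domain. Then $x$ has a unique neighbour $y$. Every domain containing $x$ is connected and is not a singleton, so it contains $y$. Giving $x$ the colour opposite to $y$ thus satisfies all the discarded indices.

The remaining domains stay connected, and different components of $G$ can be treated separately. So we assume from now on that $G$ is connected with minimum degree at least two, that all indices are coloured, and that all domains have at least two values.

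Call a completion \emph{tidy} if every free value has a neighbour of the opposite colour. Here and below, ``free'' refers to the simplified state.

\begin{lemma}\label{lem:tidy}
If there is a completion, there is a tidy one.
\end{lemma}
\proof Take a completion with as many edges between opposite colours as possible. Suppose a free value $x$ has the colour of all its neighbours, and change its colour. Every domain containing $x$ contains a neighbour of $x$, so it now has both colours. We get a completion with more such edges, a contradiction. \qed

For a connected set $C$, let $\partial C$ be the set of vertices outside $C$ that have both a neighbour in $C$ and a neighbour outside $C$. The next lemma is the only place where the excluded minors are used.

\begin{lemma}\label{lem:boundary}
Every connected set $C$ has $|\partial C|\leq q$.
\end{lemma}
\proof Contract $C$ to a vertex $c$. Consider the components $K$ of $G-C$ that meet $\partial C$. Each has at least two vertices.

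In the connected graph formed by $K$ and $c$, every vertex of $K$ has degree at least two. Indeed, a neighbour of $c$ also has a neighbour in $K$, and any other vertex keeps its degree from $G$. This graph is therefore not a tree. Contracting a path from $c$ to a cycle, and then shortening the cycle, gives a triangle through $c$. As $F_t$ is excluded, there are fewer than $t$ such components.

Let $Q$ be a minimal subtree of $K$ that contains $K\cap\partial C$. Its leaves are adjacent to $c$. If it had $t$ or more leaves, contracting its other vertices to one would give a $K_{2,t}$. So $Q$ is a union of fewer than $t$ paths. Suppose one of them had $2t$ vertices in $\partial C$. Contracting the segments between these vertices, and pairing them up along the path, would give $t$ triangles through $c$ that form an $F_t$. Hence $|K\cap\partial C|<2t^2$, and the bound follows. \qed

We now order the vertices of $G$ as $x_1,\ldots,x_m$. Write $C_j=\{x_1,\ldots,x_j\}$, and let $N_j$ be the set of vertices outside $C_j$ with a neighbour in $C_j$. We choose $x_1$ arbitrarily. We choose $x_{j+1}$ in $N_j\setminus\partial C_j$ if possible, and anywhere in $N_j$ otherwise. Each $C_j$ is connected.

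\begin{lemma}\label{lem:order}
For all $j$, $|N_j|\leq2q$.
\end{lemma}
\proof We use induction and Lemma~\ref{lem:boundary}. Since degrees are at least two, $N_1=\partial C_1$. If $x_{j+1}\notin\partial C_j$, all its neighbours are in $C_j$, and so $N_{j+1}\subseteq N_j$. Otherwise $N_j=\partial C_j$. A vertex of $N_{j+1}\setminus N_j$ has just one neighbour in $C_{j+1}$, and thus another outside it. Hence $N_{j+1}\subseteq\partial C_j\cup\partial C_{j+1}$. \qed

\subsubsection{A dynamic program}

Small sets $N_j$ are not enough by themselves. Many domains can pass through one vertex, and we must remember which of them are still unsatisfied. We describe these by a few representatives, as is done in algorithms for bounded mim-width \cite{bv,stv}. Here the number of representatives is bounded because we keep only tidy colourings.

Consider a colouring of $C_j\cup N_j$ that respects the colours given in the state. An index $i$ is \emph{pending} if $D_i$ meets $C_j$ and no value in $D_i\cap(C_j\cup N_j)$ has the colour of $i$. We call the colouring a \emph{$j$-colouring} if
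\begin{enumerate}
\item[(i)] every free value in $C_j$ has a neighbour of the opposite colour, and
\item[(ii)] no pending index has its domain inside $C_j$.
\end{enumerate}
The $m$-colourings are exactly the tidy completions. The \emph{signature} of a $j$-colouring consists of the colours on $N_j$, the set of pending indices, and one bit for each $y\in N_j$, which says whether $y$ has a neighbour of the opposite colour in $C_j$.

\begin{lemma}\label{lem:count}
For each $j$, the $j$-colourings have at most $(4(n+1)^q)^{2q}$ different signatures.
\end{lemma}
\proof Fix a $j$-colouring. The domain of a pending index is connected, meets $C_j$, and is not inside $C_j$. So it meets $N_j$. For $b\in N_j$, let $L_b$ be the set of pending indices whose domain contains $b$. By symmetry, assume that $b$ is white. Then all indices in $L_b$ are black.

Let $U_b$ be the set of free values in $C_j$ that lie in the domain of an index of $L_b$. They are all coloured white. Let $M_b$ be a minimal subset of $L_b$ whose domains cover $U_b$. We claim that $|M_b|\leq q$, and we may assume that $M_b$ is not empty.

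By minimality, each $i\in M_b$ has a value $p_i\in D_i\cap U_b$ that is in the domain of no other index of $M_b$. Take a path from $b$ to $p_i$ inside $D_i$ and remove its last vertex $p_i$. Let $C$ be the union of these shortened paths. It is connected, contains none of the $p_i$, and contains a neighbour of each. By (i), $p_i$ has a black neighbour, which lies in $C_j\cup N_j$. This neighbour is in the domain of no index of $L_b$, so it is outside $C$. Hence the $p_i$ are distinct elements of $\partial C$, and the claim follows from Lemma~\ref{lem:boundary}.

The set $M_b$ determines $U_b$. Together with the colours on $N_j$, it also determines $L_b$. Indeed, $L_b$ consists of the black indices $i$ such that $D_i$ contains $b$ and meets $C_j$, all of $D_i\cap N_j$ is white, and each value in $D_i\cap C_j$ is either white in the state or in $U_b$. A signature is thus determined by a colour, a bit and a set of at most $q$ indices for each $b\in N_j$. Lemma~\ref{lem:order} gives the bound. \qed

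\begin{lemma}\label{lem:dp}
For fixed $t$, the existence of a completion can be decided in polynomial time.
\end{lemma}
\proof We compute the set of signatures of $j$-colourings for $j=1,\ldots,m$. For $j=1$ we enumerate the colourings of at most $2q+1$ vertices.

Every $(j+1)$-colouring restricts to a $j$-colouring, and extends it by colours on $N_{j+1}\setminus N_j$. The old signature and these new colours determine whether an extension is a $(j+1)$-colouring, and what its signature is:
\begin{itemize}
\item The neighbours of $x_{j+1}$ lie in $C_j\cup N_{j+1}$. So its bit and the colours on $N_j\cup N_{j+1}$ decide (i).
\item The new bit of $y\in N_{j+1}$ is set iff $y\in N_j$ had its bit set, or $x_{j+1}$ is a neighbour of $y$ of the opposite colour.
\item If $D_i$ meets $C_j$, then $i$ is now pending iff it was pending and no value in $N_{j+1}\setminus N_j$ satisfies it. If $D_i$ does not meet $C_j$, the colours on $N_j\cup N_{j+1}$ decide whether $i$ is now pending. The pending indices decide (ii).
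\end{itemize}
We therefore try at most $2^{2q}$ extensions of each signature, keep the valid ones, and remove duplicates. By Lemma~\ref{lem:tidy}, a completion exists iff a signature remains at $j=m$.

\emph{Complexity.} By Lemma~\ref{lem:count}, the time is $(n+1)^{O(t^6)}$ times a polynomial in the size of the input whose degree does not depend on $t$. \qed

\subsubsection{The classification}

\begin{theorem}\label{thm:hosts}
Let $\mathcal G$ be a fixed class of graphs closed under taking minors. Consider the states of \roots\ that are given together with a host in $\mathcal G$.
\begin{enumerate}
\item The decomposition is exact on all of them iff every graph in $\mathcal G$ is a forest.
\item If, for some $t$, neither $K_{2,t}$ nor $F_t$ is in $\mathcal G$, then HC can be enforced on them in polynomial time.
\item If there is no such $t$, then enforcing HC on them is NP-hard, even when $S$ is ground.
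\end{enumerate}
\end{theorem}
\proof (1) Forests are covered by Theorem~\ref{thm:cases}. Any other class contains the triangle. Its three edges, taken as domains, form a ring, and Corollary~\ref{cor:domains} applies.

(2) We may increase $t$ so that $t\geq3$. As shown in Section~\ref{sec:back}, HC reduces to at most $2d+1$ tests for a completion. They have the same domains, and so the same host. Lemma~\ref{lem:dp} applies to each.

(3) One of the two families has infinitely many members in $\mathcal G$. Since $\mathcal G$ is closed under minors, it contains that whole family. Lemma~\ref{lem:hard} applies, and enforcing HC decides whether a completion exists. \qed

For example, HC is polynomial when the host is a forest with a fixed number $g$ of extra edges. Indeed, $K_{2,g+2}$ and $F_{g+2}$ both have more than $g$ independent cycles, and taking minors does not increase this number. On the other hand, HC is NP-hard when the host is a forest with one extra vertex, because $F_t$ is such a graph. Bounding the treewidth of the host by two is thus not sufficient for tractability, unless P${}={}$NP.

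\section{An application: \disjoint}
\label{sec:disjoint}

The constraint $\disjoint([X_1,\ldots,X_n],[Y_1,\ldots,Y_m])$ forbids any $X_i$ to equal any $Y_j$. Generalised arc consistency (GAC), which is HC for integer variables, is NP-hard to enforce on it \cite{source}. Following \cite{param}, we introduce a set variable that separates the two sequences. In terms of \roots, this reads:
\begin{eqnarray*}
&&\disjoint([X_1,\ldots,X_n],[Y_1,\ldots,Y_m])\quad\mbox{iff}\\
&&\exists T\ .\ \roots([X_1,\ldots,X_n,Y_1,\ldots,Y_m],\{1,\ldots,n\},T).
\end{eqnarray*}

\begin{theorem}
GAC on \disjoint\ can be enforced in linear time if no ring of the domains alternates between the two sequences of variables. If a host from a fixed minor-closed class is given, enforcing GAC is polynomial when the class excludes both $K_{2,t}$ and $F_t$ for some $t$, and NP-hard otherwise.
\end{theorem}
\proof Start with all values free. HC on the \roots\ constraint then gives GAC on \disjoint. The active rings are those whose indices $i_1,\ldots,i_k$ alternate between the two sequences. With a list of occurrences for each value, R1 and R2 run in time linear in the total size of the domains, and R3 is not needed as $S$ is ground. So the positive results follow from Theorems~\ref{thm:main} and~\ref{thm:hosts}. For hardness, use the states in Lemma~\ref{lem:hard}. Impose the colour of $c$ with an extra variable $Y$ of domain $\{c\}$, and that of $c'$, if present, with an extra variable $X$ of domain $\{c'\}$. The hosts are unchanged. \qed

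\section{Conclusion}
\label{sec:concl}

We have shown that the decomposition of \roots\ can lose pruning only through an active ring, and that every active ring causes such a loss in some variant of the state. This replaces the four conditions of \cite{source}, and its separate theorem on bound consistency, by one criterion. For domains that are connected in a given graph from a minor-closed class, we have also shown that the graphs $K_{2,t}$ and $F_t$ are the only obstacles to complete propagation in polynomial time.

Our results are theoretical, and we report no experiments. Those of Section~\ref{sec:decomp} apply to the existing propagator without any change. In contrast, the exponent of the dynamic program grows quickly with $t$, and the algorithm needs the host as part of its input. We leave open whether either limitation can be removed.

\end{document}
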